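# Minimax mean testing under uniform-block covariance structures with an unknown partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform-block covariance structure allows the mean of $p$ normal variables to be tested whenever the sample size $n$ exceeds the number $K$ of blocks. Existing tests take the partition into blocks as given. We determine the cost of dropping this assumption, measured by the smallest noncentrality $\Omega=n\mu^\top\Sigma^{-1}\mu$ that can be detected uniformly. Fix $K\ge2$, and let $n>K$ and $p\ge 2K$. With a known partition, this threshold has order $\sqrt p$, and Geisser's information test attains it. With an unknown partition, its order is
$$\min(n,\sqrt p)\,K^{2p/(n-K)}.$$
The known-partition rate therefore survives only when $p=O(n)$. If $n\to\infty$, $p/n^2\to\infty$ and $K\log n=o(n)$, the threshold is $\{1+o(1)\}\,nK^{2p/(n-K)}$, and a Bonferroni scan of Hotelling tests attains it. Parallel results hold when the blocks are known to have equal sizes. The hardest covariance matrices are nearly singular; for fixed $K$ and $p\le n^2$, we also find the rate when their conditioning is restricted. Lastly, for $n=78$ and five unknown blocks of 89 variables, we show that no level-0.05 test has power above 0.4 against all alternatives with $\Omega=10^8$.

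## 1. Introduction

Structural assumptions on a covariance matrix make Hotelling-type inference possible when variables outnumber observations. One such assumption is the *uniform-block structure*, in which the variables fall into $K$ blocks and their variances and covariances depend only on block membership. Geisser (1963) proposed an information statistic for testing a mean under this structure. Yang, Chen and Wang (2023) proved its exact distribution for every $K$. Their result needs only $n>K$, however large $p$ is.

That theory treats the partition as predetermined. This is appropriate when the design supplies it, as in their imaging study. In other applications the blocks must be found from the data (Perreault et al., 2019; Bunea et al., 2020). Testing a mean does not require recovering the partition, so one might hope to extend the theory to unknown partitions at little cost. We show that the cost is exponential in $p/n$.

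Several earlier results bear on this question. For unknown covariance, mean testing has been studied extensively in Euclidean distance (Bai and Saranadasa, 1996; Blanchard and Fermanian, 2021). The power of Geisser's test, however, is governed by the Mahalanobis distance. The closest lower bound that we know in this distance is due to Verzelen and Arias-Castro (2017, Proposition 8 of the arXiv version). They show that, for $p\gg n$ and unrestricted covariance, a Gaussian mixture cannot be detected at squared separation $o\{e^{p/(2n)}/(np)\}$. We borrow their idea of hiding a signal behind a rank-one perturbation of the identity.

Our construction also draws on random number partitioning, where some signed sum of $p$ Gaussian vectors in $\mathbb R^n$ is exponentially small in $p/n$ (Karmarkar et al., 1986; Costello, 2009; Turner et al., 2020). Second-moment arguments show that a direction of small variance can be planted without being reliably detected (Perry et al., 2018; Bogdanov et al., 2026). These results suggest exponential growth. They do not give the rate for mean testing, or a test that attains it over all uniform-block matrices.

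We make three contributions. First, for fixed $K$, we find the minimax rate for all $n>K$ and $p\ge2K$. The lower bound uses $K$ randomized levels in place of signs, which produces the denominator $n-K$ in the exponent. Second, when $p\gg n^2$, we find the exact constant and allow $K$ to grow. Third, for fixed $K$ and $p\le n^2$, we show how the loss depends on conditioning. In that range it disappears when the blocks are generated by latent factors.

Section 2 sets up the model. Section 3 gives the tests and theorems, Section 4 a finite-sample example, and Section 5 a discussion. Complete proofs are in the Appendix. Throughout, $e_j$ is the $j$th coordinate vector, $\|v\|_M^2\triangleq v^\top Mv$, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. We fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(K,\alpha,\beta)$.

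## 2. Uniform-block structure with an unknown partition

**Definition 1 (labeling and uniform-block covariance).** A *labeling* is a map $z:\{1,\dots,p\}\to\{1,\dots,K\}$ whose block sizes $p_k\triangleq|z^{-1}(k)|$ are all at least 2. A positive definite matrix $\Sigma$ is *uniform-block with labeling $z$* if
$$\Sigma_{jj'}=a_{z_j}1\{j=j'\}+b_{z_jz_{j'}}$$
for some $A=\operatorname{diag}(a_1,\dots,a_K)$ and symmetric $B=(b_{kk'})$. We write $D\triangleq\operatorname{diag}(a_{z_1},\dots,a_{z_p})$, and $\mathcal V_z$ for the $K$-dimensional space of vectors that are constant on each block.

Up to the order of the variables, this is the class of Yang, Chen and Wang (2023). As in their paper, $B$ need not be positive semidefinite.

We observe $n$ independent $N_p(\mu,\Sigma)$ vectors and test $\mu=0$. An orthogonal transformation of the sample gives independent vectors
$$y\sim N_p(\nu,\Sigma),\qquad w_1,\dots,w_{n-1}\sim N_p(0,\Sigma),\qquad \nu\triangleq\sqrt n\,\mu .$$
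Let $W$ have rows $w_i^\top$. Put $\Omega\triangleq\nu^\top\Sigma^{-1}\nu$ and, for a subspace $\mathcal V$,
$$\Omega(\mathcal V)\triangleq\max_{0\ne v\in\mathcal V}\frac{(v^\top\nu)^2}{\|v\|_\Sigma^2},\qquad T(\mathcal V)\triangleq\max_{0\ne v\in\mathcal V}\frac{(v^\top y)^2}{\|Wv\|^2}.$$
Thus $(n-1)T(\mathcal V)$ is Hotelling's statistic on $\mathcal V$. Let $\mathcal L_{jj'}$ be the line spanned by $e_j-e_{j'}$.

**Definition 2 (minimax separation).** Let $\mathcal Z$ be a set of labelings, and let $\Sigma$ range over the uniform-block matrices with a labeling in $\mathcal Z$. The *minimax separation* $\Omega^*$ is the infimum of those $\Omega_0$ for which some test, possibly randomized, has level at most $\alpha$ for all such $\Sigma$ and power at least $1-\beta$ whenever $\Omega\ge\Omega_0$.

**Lemma 1 (block means and within-block contrasts).** *Let $\Sigma$ be uniform-block with labeling $z$, and let $\Pi$ be the orthogonal projection onto $\mathcal V_z$. Then:*

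1. *$\Sigma=D(I-\Pi)+\Pi\Sigma\Pi$, and $D$ commutes with $\Pi$;*
2. *$\Omega\le\Omega(\mathcal V_z)+p\max_{j\ne j'}\Omega(\mathcal L_{jj'})$;*
3. *$D_{jj}/2\le\min_{j'\ne j}\|e_j-e_{j'}\|_\Sigma^2\le2D_{jj}$ for every $j$.*

*Proof.* The matrix $D$ preserves $\mathcal V_z$, and the symmetric matrix $\Sigma-D$ has its range in $\mathcal V_z$. This gives (1).

It follows that $\Omega=\Omega(\mathcal V_z)+\sum_k\Omega_k$, where $\Omega_k\triangleq a_k^{-1}\sum_{z_j=k}(\nu_j-\bar\nu_k)^2$ and $\bar\nu_k$ is the block average. Now $\Omega_k$ is $p_k-1$ times the average of $\Omega(\mathcal L_{jj'})$ over pairs in block $k$, which gives (2).

A pair within a block has $\|e_j-e_{j'}\|^2_\Sigma=2D_{jj}$. For a pair in different blocks, (1) bounds this quantity below by $D_{jj}(1-1/p_{z_j})$. This gives (3). ∎

## 3. Minimax mean testing under uniform-block structures

We compare three states of knowledge. In each, $K\ge2$, $n>K$ and $p\ge2K$.

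**Scenario 1 (known partition):** $\mathcal Z$ consists of one labeling.

**Scenario 2 (unknown partition into equal blocks):** $K$ divides $p$, and $\mathcal Z$ contains all labelings with $p_k=p/K$. Put $N\triangleq p!/\{(p/K)!\}^K$.

**Scenario 3 (unknown partition and block sizes):** $\mathcal Z$ contains all labelings. Put $N\triangleq K^p$.

In Scenarios 2 and 3, $|\mathcal Z|\le N$ and $K^p/(p+1)^K\le N\le K^p$. In particular,
$$N\ge K^{3p/4}\quad\text{when }p\ge24K.\tag{1}$$
The cost of the unknown partition is expressed through
$$R\triangleq N^{2/(n-K)}.$$

### 3.1. Minimax separation in Scenario 1

**Theorem 1 (known partition).** *In Scenario 1, $\Omega^*\asymp\sqrt p$, and Geisser's information test attains this order.*

*Proof sketch.* The lower bound is the classical one for $\Sigma=I$ (Ingster and Suslina, 2003). The upper bound follows from the exact distribution of Geisser's statistic. See the Appendix. ∎

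### 3.2. Minimax separation in Scenarios 2 and 3

We use two tests. Both have level at most $\alpha$ for every positive definite $\Sigma$, structured or not.

**The scan test.** Reject if
$$\max_{z\in\mathcal Z}T(\mathcal V_z)>t_1\triangleq(2Nn^{K/2}/\alpha)^{2/(n-K)}\qquad\text{or}\qquad\max_{j\ne j'}T(\mathcal L_{jj'})>t_2\triangleq p^2/\alpha .$$

**The augmented ridge test.** Reserve $w_1,\dots,w_r$, where $r\triangleq\lceil1/\alpha\rceil$. Let $W_0$ contain the remaining $m=n-1-r$ rows, assume $m\ge K$, and put $S\triangleq W_0^\top W_0/m$.

1. Let $\widehat D$ be diagonal with $\widehat D_{jj}\triangleq\min_{j'\ne j}\|e_j-e_{j'}\|_S^2$.
2. Let $\mathcal C\triangleq\{v\in\bigcup_{z\in\mathcal Z}\mathcal V_z:\|v\|_S^2\le1/R\}$, which is almost surely compact.
3. Choose $v_1,\dots,v_K\in\mathcal C$, measurably in $W_0$, to maximize $\det\{I_K+(v_i^\top\widehat Dv_j)_{i,j}\}$.
4. Put $\widehat\Theta\triangleq(\widehat D+S)^{-1}+\sum_{i}v_iv_i^\top$. Reject if $y^\top\widehat\Theta y>\max_{i\le r}w_i^\top\widehat\Theta w_i$.

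Several ingredients have precedents: ridge weights (Chen et al., 2011), nearest-neighbor estimation of $D$ (Bunea et al., 2020), maximal-volume selection (Goreinov and Tyrtyshnikov, 2001), and calibration by reserved contrasts (see Wang, 2027). The vectors $v_i$ capture block contrasts whose variance is too small for the ridge weights to exploit.

**Theorem 2 (rate for an unknown partition).** *In Scenarios 2 and 3,*
$$\Omega^*\asymp\min(n,\sqrt p)\,R .$$
*The scan test attains this order when $p\ge n^2$ or $n<n_0$, where $n_0$ depends only on $(K,\alpha,\beta)$. The augmented ridge test attains it in the remaining cases.*

**Theorem 3 (exact constant).** *In Scenario 2 or 3, let $n\to\infty$, $p/n^2\to\infty$ and $K\log n=o(n)$. Then*
$$\Omega^*=\{1+o(1)\}\,nR,$$
*and the scan test attains this value.*

*Proof sketch of Theorems 2 and 3.* We take $\nu=sv$ and $\Sigma=I-(1-\varepsilon^2)vv^\top$, where $v$ is a random unit vector that is constant on the blocks of a random labeling. This matrix is uniform-block, and $\Omega=s^2/\varepsilon^2$. A truncated second-moment argument shows that the mixture stays close to the null for suitable $\varepsilon^{-2}\asymp R$ and $s^2\asymp\min(n,\sqrt p)$. The two tests give matching upper bounds. See the Appendix. ∎

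**Remark 1 (high dimensionality).** For fixed $K$, the known-partition order $\sqrt p$ is attainable along a sequence if and only if $p=O(n)$. In the setting of Theorem 3, the constant does not depend on $\alpha$ or $\beta$. There, no procedure, including one that first clusters the variables, improves the worst-case threshold of a Bonferroni correction by a constant factor.

### 3.3. Minimax separation under restricted conditioning

For $\tau\ge1$, let $\Omega^*_\tau$ be the minimax separation when we also require $\Sigma\succeq D/\tau$. The case $\tau=1$ is equivalent to $B\succeq0$, in which each variable is a latent block factor plus independent noise.

**Theorem 4 (restricted conditioning).** *In Scenarios 2 and 3, if $p\le n^2$, then, uniformly in $\tau\ge1$,*
$$\Omega^*_\tau\asymp\sqrt p\,\min(\tau,R).$$

*Proof sketch.* For the lower bound, add noise to the preceding construction. For the upper bound, use either Theorem 2 or the ridge test without the $v_i$. See the Appendix. ∎

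## 4. A finite-sample example

The imaging data of Yang, Chen and Wang (2023) have $n=78$ and five blocks of 89 variables. They report a 5% critical value of 496.5 for Geisser's statistic, whose mean is at least $445+\Omega$. The relevant scale with a known partition is therefore $\Omega\approx10^2$. Their blocks are fixed by design, so the next result does not affect their analysis. It measures what that knowledge is worth.

**Proposition 1 (five blocks of 89 variables).** *Consider Scenario 2 with $n=78$, $K=5$ and $p=445$. Every level-0.05 test has power at most 0.4 against some alternative with $\Omega=10^8$. The alternative can be chosen so that all pairwise correlations are below 0.005 in absolute value.*

The proof, in the Appendix, is analytic and uses no simulation.

## 5. Discussion

For fixed $K$ and a known partition, the rate of Geisser's test cannot be improved. When $p\gg n$, that rate depends on knowing the partition. The small number of covariance parameters does not suffice. Among exponentially many partitions, a block contrast of very small variance arises by chance, so a genuine one can go unnoticed.

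The lower bound uses nearly singular matrices. Theorem 4 shows that, for $p\le n^2$, this is the only source of loss in the rate. An analyst who estimates the blocks should therefore state an assumption such as $B\succeq0$.

We have not determined the exact constant for $p=O(n^2)$, the sharp dependence on a growing $K$ in that range, or the analogue of Theorem 4 for $p\gg n^2$. Both tests in Theorem 2 search over all labelings, and we make no claim about computational efficiency.

## Appendix. Technical proofs

### A.1. Auxiliary lemmas

Write $E_0$ for expectation under $(\nu,\Sigma)=(0,I)$. For a unit vector $v$, let $\ell_v$ be the density of $N_p(sv,I-\theta vv^\top)$ relative to $N_p(0,I)$, where $0\le\theta<1$. A two-dimensional Gaussian integral gives
$$E_0(\ell_v\ell_{v'})=(1-\theta^2\rho^2)^{-1/2}\exp\Big(\frac{s^2\rho}{1+\theta\rho}\Big),\qquad\rho\triangleq v^\top v'.\tag{2}$$
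We also use
$$\Pr(\chi_d^2\le x)\le\frac{(x/2)^{d/2}}{\Gamma(d/2+1)}\le(ex/d)^{d/2}.\tag{3}$$

**Lemma 2 (an undetectable block contrast).** *There are absolute constants $\delta_0,C_0>0$ such that, for each $\delta\in(0,\delta_0)$, the following holds with $C_1,C_2$ depending only on $\delta$. In Scenario 2 or 3, suppose*
$$p\ge C_2(n\log K+K^2),\qquad 0<s_0\le\{\min(n,\delta\sqrt p)\}^{1/2}.$$
*Define $\varepsilon>0$ by $\varepsilon^{n-K}=e^{\delta n}n^{C_1K}/N$, and put $\theta\triangleq1-\varepsilon^2$. Then $\varepsilon<1$, and there is a random unit vector $v\in\bigcup_{z\in\mathcal Z}\mathcal V_z$ with this property. If $s\sim N(s_0,\theta)$ is independent of $v$, every test $\phi$ has average power at most $E_0\phi+C_0\sqrt\delta$ against $(\nu,\Sigma)=(sv,I-\theta vv^\top)$.*

*Proof.* Here $C$ denotes absolute constants, and $\delta_0\le1/4$. Put
$$m=n-1,\quad\omega=p/n,\quad\kappa=\delta/n,\quad\eta_0=1/(100K^2),\quad J=4(\sqrt{8K}/\kappa)^K.$$
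Then $J\le n^{C_3K}\le K^{2C_3n}$ for some $C_3$ depending only on $\delta$, because $n^K\le K^{2n}$. Choose $C_1$ so that
$$2J\exp(3K+1+\delta^{-2})\le\delta\,n^{C_1K}.\tag{4}$$
The constant $C_2$ is chosen last, and $\omega\ge C_2\log2$. For large $C_2$, (1) gives $\varepsilon^{n-K}\le K^{(1+2C_1)n-3p/4}\le K^{-p/2}$, so $\varepsilon\le K^{-\omega/2}$. We may therefore assume
$$p\ge16K^2,\qquad n\log K\le\delta p,\qquad e^2\varepsilon\le\eta_0,\qquad n\varepsilon^2/2+37K^2p\varepsilon\le\delta n/2.\tag{5}$$

***Step 1: the prior.*** Let $\mathcal Z_0$ be the set of labelings in $\mathcal Z$ with $\sum_k(p_k-p/K)^2\le2p$. This inequality forces $p_k\ge p/(2K)$. We have $|\mathcal Z_0|\ge N/2$: trivially in Scenario 2, and by Markov's inequality for a uniformly random map in Scenario 3.

Let $c_k=(2k-K-1)/K$. Draw $z$ uniformly from $\mathcal Z_0$ and each $\xi_k$ uniformly from $[c_k-\kappa,c_k+\kappa]$, all independently. Set $x_j=\xi_{z_j}$ and $v=x/\|x\|$.

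The $c_k$ have sum zero and root mean square at least $1/2$, and $\kappa\le1/(4K)$. Writing $\bar x$ for the average entry of $x$, we obtain
$$|x_j|\le1,\qquad p/16\le\|x\|^2\le p,\qquad|\bar x|\le\sqrt{2K/p}+\kappa.\tag{6}$$

***Step 2: truncation.*** Given $x$, integrating out $s$ yields $y\sim N_p(s_0v,I)$, independently of $W$. The likelihood ratio of this law $P_x$ is
$$L_x=\varepsilon^{-m}\exp\{s_0v^\top y-s_0^2/2-(\varepsilon^{-2}-1)\|Wv\|^2/2\}.$$
Under $P_x$, the variable $\log(\varepsilon^mL_x)$ has mean $(s_0^2-\theta m)/2\le(1+n\varepsilon^2)/2$ and variance at most $2n$. Put
$$M\triangleq\varepsilon^{-m}\exp(n\varepsilon^2/2+\delta n/2+1+\delta^{-2}).$$
Since $\delta n/2+\delta^{-2}\ge\sqrt{2n/\delta}$, Chebyshev's inequality gives $P_x(L_x>M)\le\delta$.

Let $\widetilde L$ be the prior average of $L_x1\{L_x\le M\}$, so that $E_0\widetilde L\ge1-\delta$. Take an independent copy $(z',\xi',x',v')$, and put $\rho=v^\top v'$ and $\eta=(1-\rho^2)^{1/2}$. By (2),
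$$E_0\widetilde L^2\le E\min\{M,\ e^{s_0^2\rho}\eta^{-m}\}.\tag{7}$$

***Step 3: small angles.*** We claim that
$$\Pr(\eta\le t)\le JN^{-1}t^{K-1}\exp(5K^2pt),\qquad0<t\le1/(4K).\tag{8}$$
Fix $x$. If $\eta\le t$, then $x'$ is within $t\sqrt p$ of the segment $\{\lambda v:|\lambda|\le\sqrt p\}$. Hence $\|x'-f\|\le2t\sqrt p$ for one of at most $2/t$ fixed vectors $f$.

Fix such an $f$, and label each coordinate $j$ by a level $c_k$ nearest to $f_j$. Wherever $z'_j$ differs from this label, $|x_j'-f_j|\ge1/K-\kappa\ge1/(2K)$. There are thus at most $up$ disagreements, where $u=16K^2t^2\le1$. Using $\log a\le\sqrt a$, the number of possible $z'$ is at most
$$(eK/u)^{up}\le\exp(p\sqrt{eKu})\le\exp(5K^2pt).$$
For each such $z'$, every block has size at least $p/(2K)$. Hence each $\xi'_k$ must lie within $\sqrt{8K}\,t$ of the average of $f$ over block $k$. This has probability at most $(\sqrt{8K}\,t/\kappa)^K$. Multiplying by $2/t$ and by $|\mathcal Z_0|^{-1}\le2/N$ proves (8).

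***Step 4: the second moment.*** We split (7) into three ranges.

*(a) $\eta>\eta_0$.* Put $\zeta=|x^\top x'-p\bar x\bar x'|/\sqrt p$. Given $x$ and the multiset of entries of $x'$, those entries are in uniformly random order. Swapping two of them changes $x^\top x'$ by at most 4. Azuma's inequality gives $\Pr(\zeta>t)\le2e^{-t^2/32}$. By (5) and (6),
$$|\rho|\le16(1+\zeta)/\sqrt p+32\delta^2/n^2.$$
In this range, convexity gives $-\log(1-\rho^2)\le C\rho^2\log K$. The integrand in (7) is therefore at most
$$\exp(s_0^2|\rho|+Cn\rho^2\log K)\le\exp\{C\delta(1+\zeta)^2\}.$$
For small $\delta_0$, its expectation is at most $1+C\delta$.

*(b) $\eta\le e^2\varepsilon$.* Note that $m-(K-1)=n-K$. By (8), (5) and (4), this range contributes at most
$$MJN^{-1}e^{2K}\varepsilon^{K-1}e^{37K^2p\varepsilon}\le\frac{J\exp(2K+1+\delta^{-2}+\delta n)}{N\varepsilon^{n-K}}\le\delta.$$

*(c) $e^2\varepsilon<\eta\le\eta_0$.* Cover this range by intervals $(t,et]$ with $t=e^i\varepsilon<\eta_0$ and $i\ge2$. Since $s_0^2\le n$, (8) shows that each contributes at most
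$$JN^{-1}e^{n+K}\,t^{-(n-K)}\exp(14K^2pt).$$
For $t\le1/(14K^2\omega)$, the last factor is at most $e^n$. Summing a geometric series and using (4) bounds these terms by
$$2JN^{-1}e^{2n+K}(e^2\varepsilon)^{-(n-K)}=\frac{2Je^{3K}}{N\varepsilon^{n-K}}\le\delta.$$
For larger $t$, the last factor is at most $e^{0.14p}\le K^{p/4}$. By (1), these terms sum to at most
$$2Je^{2n}(14K^2\omega)^nK^{-p/2}\le\big(C\omega K^{2C_3+2-\omega/2}\big)^n,$$
which is at most $\delta$ for large $C_2$.

Altogether, $E_0\widetilde L^2\le1+C\delta$, and hence $E_0(\widetilde L-1)^2\le C\delta$. The average power is at most $E_0(\phi\widetilde L)+\delta\le E_0\phi+C_0\sqrt\delta$. ∎

**Lemma 3 (the scan test).** *Let $q$ and $g$ be the upper $\beta/2$ quantiles of $\chi_n^2$ and $N(0,1)$. The scan test has level at most $\alpha$. In Scenario 2 or 3, its power is at least $1-\beta$ whenever*
$$\Omega\ge(\sqrt{qt_1}+g)^2+p(\sqrt{qt_2}+g)^2.\tag{9}$$

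*Proof.* For any $\Sigma$ and any fixed $\mathcal V$ of dimension $d<n$, the statistic $T(\mathcal V)$ is distributed as $\chi_d^2\{\Omega(\mathcal V)\}/\chi^2_{n-d}$, with independent numerator and denominator (Anderson, 2003, Theorem 5.2.2). Under the null, conditioning on the numerator and using (3) gives
$$\Pr\{T(\mathcal V)>t\}\le\frac{\Gamma(n/2)}{\Gamma(d/2)\,\Gamma\{(n-d)/2+1\}}\,t^{-(n-d)/2}.$$
The coefficient is at most 1 for $d=1$, and at most $n^{K/2}$ for $d=K$. Since $n\ge3$, each half of the scan has level at most $\alpha/2$.

If $\Omega(\mathcal V)\ge(\sqrt{qt}+g)^2$, then with probability at least $1-\beta$ the numerator exceeds $qt$ and the denominator is at most $q$. By (9) and Lemma 1(2), this applies either to the true $\mathcal V_z$ with $t=t_1$, or to some $\mathcal L_{jj'}$ with $t=t_2$. ∎

**Lemma 4 (the augmented ridge test).** *There are $n_0$ and $C$, depending only on $(K,\alpha,\beta)$, such that the following holds in Scenario 2 or 3 when $n\ge n_0$ and $p\le n^2$.*

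1. *The augmented ridge test has level at most $\alpha$, and power at least $1-\beta$ when $\Omega\ge C\sqrt p\,R$.*
2. *With the $v_i$ omitted, it has level at most $\alpha$, and power at least $1-\beta$ when $\Sigma\succeq D/\tau$ and $\Omega\ge C\sqrt p\,\tau$.*

*Proof.* Here constants may depend on $(K,\alpha,\beta)$. Under the null, $y,w_1,\dots,w_r$ are exchangeable given $W_0$. The level is therefore at most $1/(r+1)$.

For the power, put $h=\nu^\top\widehat\Theta\nu$ and $\sigma=\|\widehat\Theta^{1/2}\Sigma\widehat\Theta^{1/2}\|_F=\|\Sigma^{1/2}\widehat\Theta\Sigma^{1/2}\|_F$. Given $W_0$, each difference $y^\top\widehat\Theta y-w_i^\top\widehat\Theta w_i$ has mean $h$ and variance at most $4\sigma^2+4\sigma h$. The conditional probability of acceptance is thus at most
$$4r(\sigma^2/h^2+\sigma/h).\tag{10}$$
For part (1), it suffices to show that $\sigma\lesssim\sqrt p$ and $h\gtrsim\Omega/R$ with probability at least $1-\beta/2$. Let $\Pi$ be the projection for the true labeling.

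***Step 1: three events.*** We have $\Pr(\chi^2_m/m\notin[1/2,2])\le2e^{-m/11}$. By Lemma 1(3), except with probability $p^2e^{-m/11}$,
$$D/4\preceq\widehat D\preceq4D.\tag{11}$$
Let $u=\Sigma^{-1}\nu/\sqrt\Omega$, $u_b=\Pi u$ and $u_w=u-u_b$. Then $\|u_b\|_\Sigma^2+\|u_w\|_\Sigma^2=1$. Except with probability $4e^{-m/11}$,
$$\|u_b\|_S^2\le2,\qquad\|u_w\|_S^2\le2.\tag{12}$$

For any $z\in\mathcal Z$, the minimum of $\|v\|_S^2/\|v\|_\Sigma^2$ over $\mathcal V_z$ is distributed as $\lambda_{\min}(U^\top U)/m$, where $U$ is an $m\times K$ standard Gaussian matrix. Each diagonal entry of $(U^\top U)^{-1}$ is distributed as $1/\chi_d^2$, with $d=n-K-r\ge n/2$.

Bound $1/\lambda_{\min}$ by the trace of the inverse and apply (3). The probability that this minimum is below $c/R$ for some $z$ is then at most
$$NK(2ecK/R)^{d/2}=KR^{r/2}(2ecK)^{d/2}\le K(2ecK^{8r+1})^{d/2}.$$
Here we used $R\le K^{4n}$, which follows from $p\le n^2$. For a small constant $c$, except with probability $K2^{-d/2}$,
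$$\|v\|_\Sigma^2\le1/c\quad\text{for all }v\in\mathcal C.\tag{13}$$
For large $n_0$, (11)–(13) hold together with probability at least $1-\beta/4$.

***Step 2: the noise.*** Write $\Pi\Sigma\Pi=FF^\top$, where $F$ has columns $f_1,\dots,f_K$. We may represent $W_0=UF^\top+H$, where $U$ is standard Gaussian and $H$ is independent of $U$ with $N_p\{0,D(I-\Pi)\}$ rows.

Put $\widehat\Theta_0=(\widehat D+S)^{-1}$ and $\gamma_k=U(U^\top U)^{-1}e_k$. Then $f_k=W_0^\top\gamma_k-H^\top\gamma_k$. The Cauchy–Schwarz inequality and (11) give
$$f_k^\top\widehat\Theta_0f_k\le m\|\gamma_k\|^2+4\|H^\top\gamma_k\|_{D^{-1}}^2.$$
The right side has expectation $\{m+4(p-K)\}/(m-K-1)\lesssim1+p/n\lesssim\sqrt p$. By Markov's inequality, its sum over $k$ is $\lesssim\sqrt p$ except with probability $\beta/4$.

Also, $D(I-\Pi)\preceq4\widehat\Theta_0^{-1}$. The triangle inequality and (13) yield
$$\sigma\le4\sqrt p+\sum_kf_k^\top\widehat\Theta_0f_k+\sum_i\|v_i\|_\Sigma^2\lesssim\sqrt p.$$

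***Step 3: the selected vectors approximate $\mathcal C$.*** Take any $v_0\in\mathcal C$, and let $G=(v_i^\top\widehat Dv_j)_{0\le i,j\le K}$. Since $\Pi$ has rank $K$, there is a unit vector $\lambda\in\mathbb R^{K+1}$ such that $v=\sum_i\lambda_iv_i$ has $\Pi v=0$. Then
$$\lambda^\top G\lambda\le4\|v\|_D^2=4\|v\|_\Sigma^2\le4(K+1)/c .$$
Hence $\operatorname{tr}(I+G)^{-1}\gtrsim1$. By Cramer's rule and the maximal choice of $v_1,\dots,v_K$, the $(0,0)$ entry of $(I+G)^{-1}$ is its largest diagonal entry. The Schur complement formula now gives
$$\min_{b\in\mathbb R^K}\Big\{1+\|b\|^2+\Big\|v_0-\sum_{i=1}^Kb_iv_i\Big\|_{\widehat D}^2\Big\}=\frac1{\{(I+G)^{-1}\}_{00}}\lesssim1.\tag{14}$$

***Step 4: the signal.*** By (12), $v_0=u_b/\sqrt{2R}$ belongs to $\mathcal C$. Let $b$ attain (14), and write
$$u/\sqrt{2R}=\sum_ib_iv_i+f.$$
We have $\|f\|_{\widehat D}\lesssim1$ by (11), (14) and $\|u_w\|_D\le1$. We have $\|f\|_S\lesssim1$ by (12) and $v_i\in\mathcal C$. Therefore
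$$\frac{\Omega}{2R}=\Big(\sum_ib_iv_i^\top\nu+f^\top\nu\Big)^2\le\big(\|b\|^2+\|f\|^2_{\widehat D+S}\big)\,h\lesssim h .$$
Together with (10), this proves part (1).

For part (2), $\|u\|_D^2\le\tau$, so
$$\Omega=(u^\top\nu)^2\le\|u\|_{\widehat D+S}^2\,\nu^\top\widehat\Theta_0\nu\le(4\tau+8)\,\nu^\top\widehat\Theta_0\nu.$$
Step 2 and (10) apply to $\widehat\Theta_0$ as well. ∎

### A.2. Proofs in Section 3

*Proof of Theorem 1.* Take $\Sigma=I$ and $\nu$ uniform on $\{\pm\sqrt{\Omega/p}\}^p$. By (2), the likelihood ratio has second moment $\cosh^p(\Omega/p)\le\exp\{\Omega^2/(2p)\}$. Hence, in every scenario and for every $\tau\ge1$,
$$\Omega^*\ge\Omega_\tau^*\gtrsim\sqrt p.\tag{15}$$

By Theorem 3(1) of Yang, Chen and Wang (2023), Geisser's statistic $G_2$ is distributed as $\sum_{k=1}^{K+1}Y_k/Z_k$. All these variables are independent, with $Y_k\sim\chi^2_{d_k}(\Omega_k)$, and:

- for $k\le K$, we have $d_k=p_k-1$ and $Z_k\sim\chi^2_{(n-1)d_k}/\{(n-1)d_k\}$, and $\Omega_k$ is as in the proof of Lemma 1 (their displayed $\Omega_k$ omits the factor $n$);
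- for the last term, $d_{K+1}=K$, $Z_{K+1}\sim\chi^2_{n-K}/(n-1)$ and $\Omega_{K+1}=\Omega(\mathcal V_z)$.

For fixed $K$, uniformly in all other parameters, $Z_k^{\pm1}=O_P(1)$, $Z_k-1=O_P(d_k^{-1/2})$ and $Y_k=d_k+\Omega_k+O_P(\sqrt{p+\Omega})$. Thus
$$G_2=p+\sum_k\Omega_k/Z_k+O_P(\sqrt{p+\Omega}).$$
The critical value is at most $p+C\sqrt p$, and $\sum_k\Omega_k/Z_k\ge\Omega/\max_kZ_k$. The power is therefore at least $1-\beta$ once $\Omega/\sqrt p$ exceeds a constant. ∎

*Proof of Theorem 2.* For the lower bound, choose $\delta<\delta_0$ and $c\le1/2$ with $(1-\beta)(1-c)>\alpha+C_0\sqrt\delta$. If $p<C_2(n\log K+K^2)$, then $R\lesssim1$, and (15) suffices.

Otherwise, apply Lemma 2 with $s_0^2=\min(n,\delta\sqrt p)$. Its alternatives are uniform-block with $A=I$, and they have $\Omega=s^2/\varepsilon^2$. Moreover,
$$\Pr(|s|<cs_0)\le2cs_0(2\pi\theta)^{-1/2}e^{-s_0^2/(8\theta)}\le c.$$
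A level-$\alpha$ test with power at least $1-\beta$ whenever $|s|\ge cs_0$ would contradict Lemma 2. Hence $\Omega^*\ge c^2s_0^2/\varepsilon^2$. Finally,
$$\varepsilon^{-2}=R\exp\Big\{-\frac{2(\delta n+C_1K\log n)}{n-K}\Big\},\tag{16}$$
and the exponent is bounded over $n>K$ for fixed $K$.

For the upper bound, Lemma 3 gives $\Omega^*\lesssim n(R+p^3)$. If $p\ge n^2$ and $p\ge24K$, then (1) gives $R\ge2^{3\sqrt p/2}\gtrsim p^3$. If $p\le n^2$ and $n\ge n_0$, use Lemma 4. Only finitely many pairs $(n,p)$ remain, and Lemma 3 covers them. ∎

*Proof of Theorem 3.* We have $q/n\to1$, $t_1/R\to1$ and $p^3/R\to0$. Hence the right side of (9) is $\{1+o(1)\}nR$.

Conversely, fix a small $\delta$ with $\alpha+C_0\sqrt\delta<1-\beta$. Eventually Lemma 2 applies with $s_0^2=n$. Since $s^2/n\to1$ in probability, the preceding argument and (16) give
$$\liminf\frac{\Omega^*}{nR}\ge e^{-2\delta}.$$
Let $\delta\downarrow0$. ∎

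*Proof of Theorem 4.* The upper bound follows from Theorem 2 and Lemma 4(2), since $R\lesssim1$ when $n<n_0$.

For the lower bound, (15) suffices if $\tau<2$ or $p<C_2(n\log K+K^2)$. Otherwise, put $t=1/\tau$. Multiply each of $y,w_1,\dots,w_{n-1}$ by $\sqrt{1-t}$ and add independent $N_p(0,tI)$ noise.

This operation preserves the null law at $\Sigma=I$, so the power bound of Lemma 2 holds for the transformed alternatives. Their covariance matrices $(1-t)\Sigma+tI$ are uniform-block, have $D=I$, and dominate $D/\tau$. Their noncentrality is
$$\frac{(1-t)s^2}{(1-t)\varepsilon^2+t}\ge\frac{s^2}{4}\min(\tau,\varepsilon^{-2}).$$
Conclude as in the proof of Theorem 2. ∎

### A.3. Proof in Section 4

*Proof of Proposition 1.* Let $x$ be a uniformly random arrangement of 89 copies each of $-2,-1,0,1,2$. Put $v=x/\sqrt{890}$, $\theta=1-10^{-8}$, $\nu=v$ and $\Sigma=I-\theta vv^\top$. Then $\Omega=10^8$, and every correlation is at most $4/886$ in absolute value.

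Let $L$ be the mixture likelihood ratio. The overlap $\rho$ of two independent draws is symmetric, with $E\rho^2=1/444$. By (2) and $\rho/(1+\theta\rho)\le\rho$,
$$E_0L^2\le E\{\cosh(\rho)(1-\theta^2\rho^2)^{-39}\}.$$
For $|\rho|<1$, the integrand is at most $\psi(\rho^2)$, where $\psi(u)=\cosh(\sqrt u)(1-u)^{-39}$ is increasing and convex.

Stirling's bounds give $N\ge5^{445}e^{-11.86}\ge e^{704.3}$. The uniform law on the five levels has moment generating function $\sinh(5t/2)/\{5\sinh(t/2)\}\le e^{t^2}$, by the product formula for $\sinh$. A random arrangement is a vector of independent levels conditioned on equal counts. Hence
$$\Pr(\rho^2\ge u)\le2\exp(11.86-222.5u).\tag{17}$$

We bound four contributions.

- **$\rho^2\le1/9$.** Convexity and $\psi(1/9)<104.4$ give at most $1+103.4\cdot9/444<3.1$.
- **$1/9<\rho^2\le0.98$.** Split at $0.2$, $0.5$ and $0.9$. Use (17) at each left endpoint and $\psi$ at each right endpoint. The four terms are below $0.035$, $0.01$, $0.001$ and $0.001$.
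- **$0.98<\rho^2<1$.** Here $\|x'\mp x\|^2=1780(1-|\rho|)<18$ for one choice of sign. This allows at most $2(5e\cdot445/17)^{17}<e^{101}$ arrangements. Since $x^\top x'$ is an integer, $1-\rho^2\ge1/890$, so $\psi(\rho^2)<e^{266}$. The contribution is below $e^{-337}$.
- **$\rho=\pm1$.** The contribution is $2N^{-1}\cosh(1)(1-\theta^2)^{-39}<10^{-4}$.

Thus $E_0L^2<3.2$. For any level-0.05 test $\phi$, the average power satisfies $E_0(\phi L)\le\sqrt{0.05\cdot3.2}=0.4$. ∎
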